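# How Much Local Work Does Dual Acceleration Need? A Sharp Threshold at One Quarter

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated dual ascent solves smooth, strongly convex decentralized problems in an optimal number of rounds, provided that the clients solve their local subproblems accurately. We determine how accurately. Suppose that each local solve starts from the previous local iterate and multiplies the suboptimality of its subproblem by at most $\theta$. For the method Acc-GA-MSGD of Yang, Yildirim and Feng, with the best constant stepsize and momentum, the worst-case number of rounds per digit of accuracy has order

$$\chi^{1/2}\ \text{ if }\theta<\tfrac14,\qquad \chi^{2/3}\ \text{ if }\theta=\tfrac14,\qquad \chi\ \text{ if }\theta>\tfrac14,$$

where $\chi$ is the dual condition number. Our upper and lower bounds match up to absolute constants, on every network and uniformly in $\theta$. For a given normalized dual stepsize $\nu\le 1/2$, the tolerance is exactly $\theta\le(1-\nu)/(4-\nu)$. In particular, $\lceil\kappa\rceil$ local gradient steps of size $1/L$ suffice, whatever the network and the target accuracy, while with $0.69\kappa$ steps no dual tuning accelerates as $\kappa\to\infty$. We also show that additive local errors are amplified by the inverse spectral gap to the power $1/2$, where the known bound had the power $5/2$.

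## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=\frac1M\sum_{m=1}^M F_m(x).\tag{1}$$

Client $m$ holds the $L$-smooth, $\mu$-strongly convex function $F_m$, and the clients communicate through a weight matrix with spectral gap $p$. We write $\kappa=L/\mu$.

Yang, Yildirim and Feng [1] interpret local steps as the inner loop of a primal-dual method. Their algorithm Acc-GA-MSGD applies Nesterov's method to the dual of (1). In each round, every client approximates its part of the dual gradient by running an optimizer of its choice from its previous iterate. The algorithm needs $\widetilde O(\sqrt{\kappa/p})$ rounds, which matches the lower bound of [2].

The room for improvement is therefore in the local work. The analysis in [1] asks for a squared local error of order $(p/\kappa)^{5/2}\epsilon/L$ in every round, where $\epsilon$ is the final accuracy. Warm starts should allow a weaker requirement. On the other hand, a warm-started solver trails the moving solution of its subproblem, and momentum methods are sensitive to delay. We ask for the weakest local progress under which the method remains accelerated.

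**Table 1.** Rounds per digit of accuracy for the best constant dual parameters. Each local solve multiplies its suboptimality by at most $\theta$. Here $\gamma=(4\theta-1)/(1-\theta)$, and $\chi\le2\kappa/p$ is the dual condition number.

| Local progress | Upper bound | Lower bound |
|---|---|---|
| $\gamma\le-\chi^{-1/3}$ | $O(\sqrt{\chi/\lvert\gamma\rvert})$ | $\Omega(\sqrt{\chi/\lvert\gamma\rvert})$ |
| $\lvert\gamma\rvert\le\chi^{-1/3}$ | $O(\chi^{2/3})$ | $\Omega(\chi^{2/3})$ |
| $\gamma\ge\chi^{-1/3}$ | $O(\gamma\chi)$ | $\Omega(\gamma\chi)$ |

**Table 2.** Guarantees for Acc-GA-MSGD with the dual parameters of [1]. Constants are omitted, and the logarithm shows only the dependence on $\kappa,p,\epsilon$. The gradient variance is $\sigma^2$.

| | Analysis in [1] | This work |
|---|---|---|
| Local steps per round, exact gradients | $\kappa\log\frac{\kappa}{p\epsilon}$ | $\lceil\kappa\rceil$ |
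| Further local steps due to noise | $\kappa^{7/2}p^{-5/2}\frac{\sigma^2}{\mu\epsilon}$ | $\kappa^{5/2}p^{-1/2}\frac{\sigma^2}{\mu\epsilon}$ |
| Amplification of squared local errors | $\kappa^{5/2}p^{-5/2}$ | $\kappa^{3/2}p^{-1/2}$, tight in $p$ |

**Our Contributions.**

(A) *Arbitrary local solvers.* We find the exact accuracy that a given dual stepsize tolerates (Theorem 1), and the best possible rate for every accuracy (Theorem 2 and Table 1). The upper bounds cover all smooth, strongly convex functions and randomized solvers. The lower bounds use quadratics in the plane and hold for every weight matrix.

(B) *Local gradient steps.* The threshold is also met by ordinary gradient descent. With local stepsize $1/L$, it lies at $\kappa\ln2$ steps per round (Theorem 3). We then obtain the improvements in Table 2 (Corollary 4) and give an example that attains the amplification bound (Theorem 5).

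The lower bounds concern this algorithm, with any constant dual stepsize and momentum. They do not apply to all decentralized methods.

### 1.1 Related Work

**Dual methods.** Scaman et al. [2] analyze accelerated dual ascent with exact local solutions and suggest warm starts as a practical substitute. Uribe et al. [3], like [1], solve the subproblems to an accuracy tied to $\epsilon$. The closest upper bounds to ours are the warm-start analyses of Arjevani et al. [4] and Liu, Sun and Yin [5]. Their inner iteration counts do not depend on $\epsilon$ but retain logarithms of condition numbers. We are not aware of an earlier proof that an absolute constant factor suffices for this method, or of a matching lower bound. A different primal-dual method attains optimal numbers of both rounds and gradients [6], but it prescribes the local computation.

**Inexact inner solves.** Measuring an arbitrary local solver by its relative decrease of suboptimality comes from CoCoA [7]. For quadratics, the same criterion appears in the analysis of inexact Uzawa methods without momentum [8]. Devolder, Glineur and Nesterov [9] treat an approximate inner solution as an affine minorant of the outer objective and show that acceleration accumulates such errors. We use their point of view. Fomin and Gasnikov [10] avoid accurate inner solves by a different method, for saddle-point problems with a low-dimensional block.

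**Stability of momentum.** Our frequency-domain arguments follow the approach of [11]. The reading of Nesterov's extrapolation as a gradient correction to the heavy-ball method is from [12]. Planar rotations give counterexamples for the heavy-ball method in [13], and sinusoidal worst-case gradient errors are studied in [14]. Exact worst-case rates with exact oracles were obtained recently for Nesterov's method [15] and for gradient tracking [16].

## 2 Preliminary

**Notation.** The matrix $X\in\mathbb R^{M\times n}$ has rows $x_m$, and matrices carry the Frobenius norm. Every row of $X^*$ equals the minimizer $x^*$ of (1).

**Assumption 1.** Each $F_m$ is $L$-smooth and $\mu$-strongly convex, and $M\ge2$.

**Assumption 2.** The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, $-I\preceq W\preceq I$, and its second largest singular value is $1-p<1$.

Both assumptions hold throughout. Let $\ell_{\min}\ge p$ and $\ell_{\max}\le2$ be the extreme nonzero eigenvalues of $I-W$, and put

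$$\chi=\kappa\,\ell_{\max}/\ell_{\min}.$$

The centralized case $W=\mathbf 1\mathbf 1^\top/M$ has $\chi=\kappa$.

> **Algorithm 1** (Acc-GA-MSGD [1] with an arbitrary local solver)
>
> **Input:** stepsize $\tau>0$, momentum $\beta\in[0,1)$, initial point $x^{\rm init}$.
>
> Set $x_m^{-1}=x^{\rm init}$ for all $m$, and $\zeta^0=\tilde\zeta^0=0$. For $t=0,1,2,\dots$:
>
> 1. Client $m$ approximately minimizes $F_m(x)+\langle\tilde\zeta_m^t,x\rangle$, starting at $x_m^{t-1}$, and obtains $x_m^t$.
> 2. $\zeta^{t+1}=\tilde\zeta^t+\tau(I-W)X^t$.
> 3. $\tilde\zeta^{t+1}=\zeta^{t+1}+\beta(\zeta^{t+1}-\zeta^t)$.

Our dual variable is $M$ times that of [1]. In this scaling, the parameters chosen there are

$$\tau=\frac\mu4,\qquad\beta=\frac{2\sqrt{2\kappa}-\sqrt p}{2\sqrt{2\kappa}+\sqrt p}.\tag{2}$$

Let $\mathcal L(X,\zeta)=\sum_mF_m(x_m)+\langle\zeta,X\rangle$. The total suboptimalities before and after the local solves of round $t$ are

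$$w_t=\mathcal L(X^{t-1},\tilde\zeta^t)-\min_X\mathcal L(X,\tilde\zeta^t),\qquad \delta_t=\mathcal L(X^{t},\tilde\zeta^t)-\min_X\mathcal L(X,\tilde\zeta^t).$$

**Definition 1.** Let $\theta\in[0,1)$ and $\eta\ge0$. The local solvers have *quality* $(\theta,\eta)$ if, in every round,

$$\mathbb E[\delta_t\mid\text{earlier rounds}]\le\theta w_t+\eta.$$

Quality $\theta$ means quality $(\theta,0)$.

It suffices that each client satisfy this inequality for its own subproblem, with $\eta/M$ in place of $\eta$. The clients may use different solvers.

We use the following abbreviations:

$$b=1-\beta,\qquad\nu=\frac{\tau\ell_{\max}}\mu,\qquad\nu_0=\frac{\tau\ell_{\min}}L=\frac\nu\chi,\qquad\gamma=\frac{4\theta-1}{1-\theta}.$$

Thus $\nu$ is the stepsize multiplied by the dual smoothness constant. We have $\gamma\ge-1$ and

$$(4-\nu)\theta-(1-\nu)=(1-\theta)(\gamma+\nu).\tag{3}$$

**Definition 2.** Fix $W,\mu,L$ and $\theta$. Let $\rho(\tau,\beta)$ be the supremum of

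$$\limsup_{t\to\infty}\big(\mathbb E\|X^t-X^*\|^2\big)^{1/(2t)}$$

over dimensions, local functions, initial points and solvers of quality $\theta$. The *relaxation time* is $\mathcal T(\tau,\beta)=1/(1-\rho(\tau,\beta))$ if $\rho(\tau,\beta)<1$, and $\infty$ otherwise.

The relaxation time measures the worst-case asymptotic number of rounds needed to reduce the error by a constant factor.

## 3 Arbitrary Local Solvers

### 3.1 The Exact Tolerance of a Dual Stepsize

Let $\Delta=\sum_m\big(F_m(x^{\rm init})-\min F_m\big)$.

**Theorem 1 (Exact Threshold).** *Let $\nu\le1/2$.*

*(a) Suppose that the solvers have quality $(\theta,\eta)$ with $\theta\le\frac{1-\nu}{4-\nu}$. Then, for every $\beta\in[0,1)$,*

$$\mathbb E\|X^t-X^*\|^2\le\frac{96\,bN\Delta}\mu\Big(1+\frac1N\Big)^{-t}+\frac{272\,N\eta}\mu,\qquad N=8\Big(\frac1b+\frac b{\nu_0}\Big).\tag{4}$$

*(b) Suppose that $\theta>\frac{1-\nu}{4-\nu}$, so that $\gamma+\nu>0$. Whenever $b<\nu(\gamma+\nu)/9$, there are quadratics on $\mathbb R^2$ and a deterministic solver of quality $\theta$ for which Algorithm 1 diverges exponentially.*

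With the accelerated choice $b=\sqrt{\nu_0}$, part (a) gives $N=16\sqrt{\chi/\nu}$. Beyond the threshold, the same choice diverges once $\chi$ is large. The tolerance is $1/7$ at $\nu=1/2$ and increases to $1/4$ as $\nu\to0$.

**Remark 1.** The constant $1/4$ has an informal explanation. A solver that contracts distances by $q=\sqrt\theta$ trails a slowly moving target by $q/(1-q)$ rounds. Nesterov's extrapolation looks about one round ahead. The two effects balance at $q=1/2$. Theorem 1 shows that non-quadratic functions do not lower this threshold.

### 3.2 The Best Possible Tuning

One may try to compensate for a weak solver by reducing the stepsize or the momentum. The next theorem determines what this achieves. Define

$$T^\star=\begin{cases}\sqrt{\chi/|\gamma|},&\gamma\le-\chi^{-1/3},\\ \chi^{2/3},&|\gamma|\le\chi^{-1/3},\\ \gamma\chi,&\gamma\ge\chi^{-1/3}.\end{cases}$$

**Theorem 2 (Outer-loop Complexity).** *For every $W$, every $L\ge\mu>0$ and every $\theta\in[0,1)$,*

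$$\frac{T^\star}{27}\ \le\ \inf_{\tau>0,\ 0\le\beta<1}\mathcal T(\tau,\beta)\ \le\ 650\,T^\star.$$

*If $\theta>0$, the lower bound remains true when $X^t-X^*$ in Definition 2 is replaced by the error $\frac1M\sum_mx_m^t-x^*$ of the average.*

For fixed $\theta$, the order $\sqrt\chi$ is therefore attainable exactly when $\theta<1/4$. For fixed $\theta>1/4$, momentum improves on plain dual ascent by at most a constant factor. The transition takes place in a window of width $\chi^{-1/3}$.

**Remark 2.** Calling a solver $j$ times per round replaces $\theta$ by $\theta^j$. Any linearly convergent solver can thus be brought below the threshold, with a number of calls that depends only on its own contraction factor.

## 4 Local Gradient Steps

### 4.1 The Threshold for Gradient Descent

The solver in Theorem 1(b) rotates its error while contracting it. We now show that gradient descent meets the same threshold.

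Suppose that each client takes $K$ gradient steps per round, with stepsizes $\alpha_1,\dots,\alpha_K\in(0,2/(L+\mu)]$. Put $q=\prod_k(1-\alpha_k\mu)$. Define $\mathcal T_{\rm GD}$ as in Definition 2, with this solver fixed.

**Theorem 3 (Inner-loop Complexity).**

*(a) If $q<1/2$, then $\inf_{\tau,\beta}\mathcal T_{\rm GD}(\tau,\beta)\le650\sqrt{\chi/(1-2q)}$.*

*(b) If $q>1/2$, then all $\tau>0$ and $\beta\in[0,1)$ satisfy*

$$\mathcal T_{\rm GD}(\tau,\beta)\ge\frac{(2q-1)(1-q)}{24}\,\chi.$$

*Moreover, the algorithm diverges on a quadratic instance whenever $b<(2q-1)\min\{\nu,2\}/4$.*

For example, take $\alpha_k=1/L$ and $K=\lceil c\kappa\rceil$ with $c>0$ fixed. Then $q\to e^{-c}$ as $\kappa\to\infty$. The best relaxation time is $O(\sqrt\chi)$ for $c>\ln2$ and $\Omega(\chi)$ for $c<\ln2$. In the second case, on any fixed network, the parameters (2) lead to divergence for all large $\kappa$.

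### 4.2 Consequences for the Original Parameters

Call $X$ *$\epsilon$-accurate* if $\frac L{2M}\mathbb E\|X-X^*\|^2\le\epsilon$. The average $\bar x$ of its rows then satisfies $\mathbb EF(\bar x)-F(x^*)\le\epsilon$, and the mean squared consensus error is at most $2\epsilon/L$.

**Corollary 4 (Total Complexity).** *With the parameters (2), Algorithm 1 is $\epsilon$-accurate after*

$$T=O\Big(\sqrt{\kappa/p}\,\log\Big(2+\frac{\kappa\Delta}{M\epsilon}\Big)\Big)$$

*rounds, for each of the following local solvers:*

- *any solver of quality $1/7$, such as $\lceil\kappa\rceil$ gradient steps of size $1/L$;*
- *$K=O\big(\kappa+\frac{\kappa^{5/2}\sigma^2}{\mu\sqrt p\,\epsilon}\big)$ steps of SGD with stepsize $2/(\mu K)$, given unbiased gradients of variance at most $\sigma^2$.*

Up to logarithms, the variance term in $TK$ is $\kappa^3\sigma^2/(\mu p\epsilon)$, compared with $\kappa^4\sigma^2/(\mu p^3\epsilon)$ in [1]. We do not claim that this sample bound is tight.

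The quantity $\Delta$ includes the heterogeneity of the clients. Some such dependence is needed: the instances in Appendix B start at $x^*$ and leave it even with exact solves.

### 4.3 Amplification of Local Errors

For the parameters (2), the last term of (4) is $O(\sqrt{\kappa/p}\,\eta/\mu)$. A resonance attains this order.

**Theorem 5 (Error Amplification).** *Let $p\le1/(7\kappa)$ and use the parameters (2). There are a weight matrix on four clients with spectral gap $p$, quadratics on $\mathbb R^2$, and solvers of quality $(0,\eta)$ such that*

$$\lim_{t\to\infty}\|X^t-X^*\|^2\ \ge\ \sqrt{\frac\kappa{2p}}\;\frac\eta\mu.$$

**Remark 3.** The analysis in [1] assumes that the expected squared distance to the exact local solutions is at most $\delta$. This implies quality $(0,L\delta/2)$, so (4) gives a limiting squared error of $O(\kappa^{3/2}p^{-1/2}\delta)$. The example in Theorem 5 has $\delta=2\eta/\mu$ and limiting squared error $\Omega(\kappa^{1/2}p^{-1/2}\delta)$. The exponent of $p$ is thus exact for the clients' iterates.

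## 5 Conclusion and Future Directions

For accelerated dual ascent with constant parameters, a local solver must be guaranteed to remove more than three quarters of its warm-start suboptimality in each round. Any fixed fraction above three quarters is enough, regardless of the network, the condition number and the target accuracy.

Two questions remain for specific solvers. For gradient descent, our bounds do not match near $q=1/2$ or as $q\to1$. For SGD, independent sampling errors may be amplified less than the coordinated errors of Theorem 5.

## A Proofs for the Upper Bounds

### A.1 Useful Lemmas

Let $f(X)=\sum_mF_m(x_m)$ and $U=\sqrt{I-W}$. Let $\mathcal S$ be the space of $M\times n$ matrices whose rows sum to zero. Multiplication by $U$ has range $\mathcal S$ and is invertible on it. The dual iterates and $\zeta^*=-\nabla f(X^*)$ lie in $\mathcal S$, so we can write

$$\zeta^t=\zeta^*+\sqrt\tau\,U\lambda_t,\qquad\tilde\zeta^t=\zeta^*+\sqrt\tau\,Uy_t,\qquad\lambda_t,y_t\in\mathcal S.$$

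For $y\in\mathcal S$, define

$$\phi(y)=f(X^*)-\min_X\mathcal L(X,\zeta^*+\sqrt\tau Uy),\qquad\psi_t(y)=f(X^*)-\mathcal L(X^t,\zeta^*+\sqrt\tau Uy).$$

The conjugate of $f$ is $1/\mu$-smooth and $1/L$-strongly convex. Hence $\phi$ is $\nu$-smooth and $\nu_0$-strongly convex on $\mathcal S$, with minimum $\phi(0)=0$. The function $\psi_t$ is an affine minorant of $\phi$ with gradient $g_t=-\sqrt\tau\,UX^t$. In these variables the algorithm reads

$$\lambda_{t+1}=y_t-g_t,\qquad y_{t+1}=\lambda_{t+1}+\beta(\lambda_{t+1}-\lambda_t).$$

We have $\delta_t=(\phi-\psi_t)(y_t)$ and $w_t=(\phi-\psi_{t-1})(y_t)$. Put

$$\phi_t=\phi(y_t),\qquad d_t=y_t-y_{t-1},\qquad r_t=(\phi-\psi_t)(y_{t-1})\ge0.$$

Since $\psi_t$ and $\psi_{t-1}$ are affine, for $t\ge1$,

$$\phi_t-\phi_{t-1}=\langle g_t,d_t\rangle+\delta_t-r_t,\tag{5}$$

$$\phi_t-\phi_{t-1}=\langle g_{t-1},d_t\rangle+w_t-\delta_{t-1}.\tag{6}$$

**Lemma 6.** *Let $\nu\le1/2$. Then:*

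1. $\|g_t-\nabla\phi(y_t)\|^2\le2\nu\delta_t$ *and* $\|g_t\|^2\le2\nu(\sqrt{\phi_t}+\sqrt{\delta_t})^2$;
2. $\langle g_t,y_t\rangle\ge\phi_t-\delta_t+\|g_t\|^2$;
3. $w_{t+1}\le2\delta_t+\nu\|d_{t+1}\|^2$;
4. $\|g_t-g_{t-1}\|^2\le2r_t+\frac{2\nu}{1-\nu}\delta_{t-1}$ *for $t\ge1$*;
5. $\|X^t-X^*\|^2\le\frac4\mu(\phi_t+\delta_t)$.

*Proof.* If $\psi\le\phi$ is affine, then $\phi-\psi$ is nonnegative and $\nu$-smooth. Therefore

$$\|\nabla\phi(y)-\nabla\psi\|^2\le2\nu\,(\phi-\psi)(y)\quad\text{for all }y\in\mathcal S.\tag{7}$$

Item 1 follows by applying (7) at $y_t$ to $\psi_t$ and to the zero function.

At $y=0$, inequality (7) gives $\|g_t\|^2\le-2\nu\psi_t(0)\le-\psi_t(0)$. Since $\psi_t(0)=\phi_t-\delta_t-\langle g_t,y_t\rangle$, this is item 2.

Smoothness of $\phi-\psi_t$ and item 1 give $w_{t+1}\le\delta_t+\sqrt{2\nu\delta_t}\,\|d_{t+1}\|+\frac\nu2\|d_{t+1}\|^2$, which implies item 3.

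For item 4, apply (7) at $y_{t-1}$ to $\psi_t$ and $\psi_{t-1}$:

$$\|g_t-g_{t-1}\|^2\le2\nu\big(\sqrt{r_t}+\sqrt{\delta_{t-1}}\big)^2\le2\nu\Big(\frac{r_t}\nu+\frac{\delta_{t-1}}{1-\nu}\Big).$$

Finally, $\mathcal L(\cdot,\tilde\zeta^t)$ is $\mu$-strongly convex. Its suboptimality is $\delta_t$ at $X^t$ and $\phi_t$ at $X^*$, because $\langle\tilde\zeta^t,X^*\rangle=0$. Comparing both points with its minimizer gives item 5. ∎

The next lemma combines (5) and (6) with weights $3/2$ and $-1/2$. The negative weight turns the warm-start suboptimality $w_t$ into a gain, which pays for the error $\delta_t$.

**Lemma 7.** *Let $\nu\le1/2$ and $\beta\in[0,1)$, and let the solvers have quality $(\theta,\eta)$. Suppose that some $\omega\in[0,1]$ satisfies*

$$8\nu\omega\le b,\qquad\frac{(1-\theta)(\gamma+\nu)}{2(1-\nu)}+b\theta\le(1-2\theta)\omega.\tag{8}$$

*Then (4) holds.*

*Proof.* Put $v_t=y_t-\lambda_t$, $u_t=v_t-g_t$ and $\pi_t=b\lambda_t+v_t=by_t+\beta v_t$. The updates give

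$$\lambda_{t+1}=\lambda_t+u_t,\qquad v_{t+1}=\beta u_t,\qquad d_{t+1}=v_{t+1}-g_t,\qquad\pi_{t+1}=\pi_t-g_t.$$

With $c_\nu=\frac12+\frac{3\nu}{2(1-\nu)}\le2$, define

$$\begin{aligned}
Q_t&=\tfrac14\|d_{t+1}\|^2-\tfrac12\|g_t\|^2+\tfrac14\|\pi_{t+1}\|^2+\tfrac b2\|v_{t+1}\|^2,\\
V_t&=\phi_t+c_\nu\delta_t+Q_t+\omega w_{t+1},\\
D_t&=\tfrac12(\phi_t+\delta_t)+\tfrac14\big(\|u_t\|^2+\|g_t\|^2\big).
\end{aligned}$$

**An identity.** Fix $t\ge1$, and write $g=g_t$, $g'=g_{t-1}$, $v=v_t$ and $u=v-g$. Then $d_t=v-g'$ and $d_{t+1}=\beta u-g$. Expanding squares gives

$$\begin{aligned}
-\tfrac14\|d_t\|^2+\tfrac12\|g'\|^2+\langle\tfrac32g-\tfrac12g',d_t\rangle&=\tfrac34\|g-g'\|^2-\tfrac14\|v\|^2+\tfrac32\langle g,v\rangle-\tfrac34\|g\|^2,\\
\tfrac14\|\pi_{t+1}\|^2-\tfrac14\|\pi_t\|^2&=-\tfrac b2\langle g,y_t\rangle-\tfrac\beta2\langle g,v\rangle+\tfrac14\|g\|^2,\\
\tfrac14\|d_{t+1}\|^2-\tfrac12\|g\|^2+\tfrac b2\big(\|v_{t+1}\|^2-\|v\|^2\big)&=\tfrac{\beta^2(1+2b)}4\|u\|^2-\tfrac\beta2\langle g,u\rangle-\tfrac14\|g\|^2-\tfrac b2\|v\|^2.
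\end{aligned}$$

The terms on the right other than the first of each line sum to $-\frac{1+2b}4\|v-g\|^2$. Therefore

$$Q_t-Q_{t-1}+\langle\tfrac32g-\tfrac12g',d_t\rangle=\tfrac34\|g-g'\|^2-\tfrac b2\langle g,y_t\rangle-\tfrac{(1-\beta^2)(1+2b)}4\|u\|^2.\tag{9}$$

Here $(1-\beta^2)(1+2b)=b(2+3b-2b^2)\ge2b$.

**Decrease of $V_t$.** Add $\frac32$ times (5) and $-\frac12$ times (6) to (9). The inner products with $d_t$ cancel, and we obtain

$$\begin{aligned}
V_t-V_{t-1}\le{}&\Big[\tfrac34\|g-g'\|^2-\tfrac32r_t-(c_\nu-\tfrac12)\delta_{t-1}\Big]+(\tfrac32+c_\nu)\delta_t-(\tfrac12+\omega)w_t\\
&-\tfrac b2\langle g,y_t\rangle-\tfrac b2\|u\|^2+\omega w_{t+1}.
\end{aligned}$$

The bracket is nonpositive by Lemma 6(4). Lemma 6(3) and $8\nu\omega\le b$ give, for every $t\ge0$,

$$\omega w_{t+1}\le2\omega\delta_t+\tfrac b4\big(\|u_t\|^2+\|g_t\|^2\big).\tag{10}$$

Using also Lemma 6(2), we get

$$V_t-V_{t-1}\le-bD_t+C\delta_t-(\tfrac12+\omega)w_t,\qquad C=\frac{4-\nu}{2(1-\nu)}+b+2\omega\le7.$$

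By (3), the second condition in (8) says exactly that $C\theta\le\frac12+\omega$. Hence

$$\mathbb EV_t+b\,\mathbb ED_t\le\mathbb EV_{t-1}+7\eta.\tag{11}$$

All expectations are finite, by induction on $t$.

**Bounds on $V_t$.** Lemma 6(1) gives $\frac12\|g_t\|^2\le\frac34\phi_t+3\nu\delta_t$. Since $1/(1-\nu)\ge1+\nu$, we have $c_\nu-3\nu\ge\frac12-\frac32\nu(1-\nu)\ge\frac18$. Thus

$$V_t\ge\tfrac18(\phi_t+\delta_t).\tag{12}$$

For an upper bound, note that $\frac14\|d_{t+1}\|^2-\frac12\|g_t\|^2$ and $\frac b2\|v_{t+1}\|^2$ are each at most $\frac12\|u_t\|^2$. Also $\pi_{t+1}=by_t+(\beta u_t-bg_t)$ and $\|y_t\|^2\le2\phi_t/\nu_0$. As $\beta+b=1$, this gives

$$\tfrac14\|\pi_{t+1}\|^2\le\frac{b^2}{\nu_0}\phi_t+\tfrac12\big(\|u_t\|^2+\|g_t\|^2\big).$$

Together with (10), these bounds yield

$$V_t\le4(\phi_t+\delta_t)+\frac{b^2}{\nu_0}\phi_t+2\big(\|u_t\|^2+\|g_t\|^2\big)\le8\Big(1+\frac{b^2}{\nu_0}\Big)D_t=bND_t.$$

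**Conclusion.** Inequality (11) now gives $(1+1/N)\mathbb EV_t\le\mathbb EV_{t-1}+7\eta$, and so

$$\mathbb EV_t\le(1+1/N)^{-t}\,\mathbb EV_0+7N\eta.$$

Since $u_0=-g_0$, Lemma 6(1) gives $D_0\le\frac32(\phi_0+\delta_0)$. Moreover $\phi_0=f(X^*)-\min f\le\Delta$ and $w_0=\Delta$. Hence $\mathbb EV_0\le\frac32bN(2\Delta+\eta)$. By (12) and Lemma 6(5), $\|X^t-X^*\|^2\le32V_t/\mu$, which proves (4). ∎

**Lemma 8.** *For $\beta=0$ and $\nu=(1-\theta)/6$, we have $\mathcal T(\tau,0)\le4(4+\gamma)\chi$.*

*Proof.* Here $d_{t+1}=-g_t$. Let $E_t=\phi_t+w_t$ and $G=\nabla\phi(y_t)$. By (6) and smoothness,

$$\begin{aligned}
E_{t+1}-E_t&=2(\phi_{t+1}-\phi_t)+\|g_t\|^2+\delta_t-w_t\\
&\le-\|G\|^2+\|g_t-G\|^2+\nu\|g_t\|^2+\delta_t-w_t\\
&\le-\tfrac12\|G\|^2+\tfrac32\|g_t-G\|^2+\delta_t-w_t\\
&\le-\nu_0\phi_t+(1+3\nu)\delta_t-w_t.
\end{aligned}$$

The last line uses strong convexity and Lemma 6(1). Since $(1+3\nu)\theta-1\le-3\nu\le-\nu_0$, we get $\mathbb EE_{t+1}\le(1-\nu_0)\mathbb EE_t$. Also $\mathbb E(\phi_t+\delta_t)\le\mathbb EE_t$, so Lemma 6(5) gives $\rho\le\sqrt{1-\nu_0}$. Thus $\mathcal T\le2/\nu_0=12\chi/(1-\theta)=4(4+\gamma)\chi$. ∎

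### A.2 Convergence of Algorithm 1

**Proof for Theorem 1(a).** Take $\omega=b(1-\nu)/2$. Then $8\nu\omega\le b$. By (3), $\gamma+\nu\le0$. Moreover,

$$\frac\theta{1-2\theta}\le\frac{1-\nu}{2+\nu}\le\frac{1-\nu}2.$$

Hence (8) holds, and Lemma 7 applies. ∎

**Proof for Theorem 2, upper bound.** When (4) holds with $\eta=0$, we have $\rho\le(1+1/N)^{-1/2}$ and thus $\mathcal T\le2N+2$. Note that $T^\star\ge1$.

If $\gamma\le-\chi^{-1/3}$, take $\nu=|\gamma|/2$ and $b=\sqrt{\nu_0}$. By (3), Theorem 1(a) applies, with $N=16\sqrt2\,T^\star$.

Otherwise put $\bar\gamma=\max\{\gamma,\chi^{-1/3}\}$, so that $T^\star=\bar\gamma\chi$. If $\bar\gamma\ge1/8$, Lemma 8 gives $\mathcal T\le132\,T^\star$.

If $\bar\gamma<1/8$, then $\theta\le1/3$. Take

$$\nu=\bar\gamma/4,\qquad b=10\bar\gamma^2,\qquad\omega=5\bar\gamma.$$

Then $8\nu\omega=b$. The left side of the second condition in (8) is at most $\bar\gamma+\nu+b/3\le\frac53\bar\gamma=\omega/3$, so (8) holds. Since $\bar\gamma^3\chi\ge1$,

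$$N=8\Big(\frac1{10\bar\gamma^2}+40\bar\gamma\chi\Big)\le321\,T^\star.$$

In every case, $\mathcal T\le650\,T^\star$. ∎

## B Proofs for the Lower Bounds

### B.1 A Family of Quadratic Instances

Identify $\mathbb R^2$ with $\mathbb C$. Let $e\in\mathbb R^M$ be a unit eigenvector of $I-W$ with eigenvalue $\ell>0$, and let $h\in\{\mu,L\}$. Set

$$F_m(x)=\tfrac h2|x-e_m|^2,\qquad x^{\rm init}=0,\qquad\hat\nu=\tau\ell/h.$$

Since $e\perp\mathbf 1$, we have $x^*=0$. For $\Gamma\in\mathbb C$ with $|\Gamma|<1$, let the local solver multiply the displacement from the subproblem's minimizer by $\Gamma$. This solver has quality $|\Gamma|^2$ at every client.

We call $(\ell,h)=(\ell_{\max},\mu)$ the *fast instance*, for which $\hat\nu=\nu$. We call $(\ell,h)=(\ell_{\min},L)$ the *slow instance*, for which $\hat\nu=\nu_0$.

**Lemma 9.** *On these instances, $\limsup_t\|X^t-X^*\|^{1/t}$ equals the largest modulus of a root of*

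$$P_\Gamma(z)=(z-\Gamma)(z-1)(z-\beta)+(1-\Gamma)\hat\nu z\big((1+\beta)z-\beta\big).$$

*If $|\Gamma|^2<\theta$, there is also an instance on $\mathbb R^3$, with a solver of quality $\theta$, whose averaged iterate has this same rate.*

*Proof.* By induction, $x_m^t=e_mx_t$, $\zeta_m^t=he_m(1-\lambda_t)$ and $\tilde\zeta_m^t=he_m(1-y_t)$, where $x_t,\lambda_t,y_t$ now denote complex scalars. The minimizer of client $m$'s subproblem is $e_my_t$, and

$$x_t=y_t+\Gamma(x_{t-1}-y_t),\qquad\lambda_{t+1}=y_t-\hat\nu x_t,\qquad y_{t+1}=(1+\beta)\lambda_{t+1}-\beta\lambda_t,\tag{13}$$

with $x_{-1}=0$ and $\lambda_0=y_0=1$. The generating functions $\hat x=\sum_{t\ge0}x_tz^{-t}$ and $\hat y=\sum_{t\ge0}y_tz^{-t}$ satisfy

$$(1-\Gamma/z)\hat x=(1-\Gamma)\hat y,\qquad(z-1)(z-\beta)\hat y+\hat\nu\big((1+\beta)z-\beta\big)\hat x=z(z-\beta).$$

Therefore $\hat x=(1-\Gamma)z^2(z-\beta)/P_\Gamma(z)$. Since $P_\Gamma(\beta)=(1-\Gamma)\hat\nu\beta^3$, no nonzero root of $P_\Gamma$ cancels. As $\|X^t-X^*\|=|x_t|$, the Cauchy–Hadamard formula proves the first claim.

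For the second claim, add a real coordinate $x'$, and add $\frac h2x'^2$ to each $F_m$. In this coordinate, let the solver return the exact minimizer plus

$$\sqrt{\theta-|\Gamma|^2}\;|e_m|\,|x_{t-1}-y_t|.$$

The new solver has quality $\theta$, and the planar iterates are unchanged. The exact minimizers in the new coordinate average to zero, because the dual variables sum to zero. So the error of the average is a fixed positive multiple of

$$|x_{t-1}-y_t|=\frac{|x_t-x_{t-1}|}{|1-\Gamma|}.$$

The sequence $x_t-x_{t-1}$ has generating function $(1-1/z)\hat x$. This has the same nonzero poles as $\hat x$, because $P_\Gamma(1)\ne0$. ∎

**Lemma 10.** *Suppose that all roots of $P_\Gamma$ have modulus at most $\rho<1$. Then:*

1. $1/(1-\rho)\ge b/(3\hat\nu)$;
2. *if $\Gamma=0$, then* $1/(1-\rho)\ge\hat\nu^{-1/2}$;
3. *if $\Gamma\in[0,1)$, then* $(1-\Gamma)\hat\nu<2(1+\Gamma)$.

*Proof.* Let $z_1,z_2,z_3$ be the roots, so that $|1-z_i|\ge1-\rho$. Item 1 follows from

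$$\sum_i\frac1{1-z_i}=\frac{P_\Gamma'(1)}{P_\Gamma(1)}=\frac b{\hat\nu}+2+\beta.$$

If $\Gamma=0$, one root is zero and the other two satisfy $(1-z_1)(1-z_2)=\hat\nu$. This gives item 2.

For real $\Gamma$, the monic cubic $P_\Gamma$ has no root in $(-\infty,-1]$, so $P_\Gamma(-1)<0$. This reads $(1-\Gamma)\hat\nu(1+2\beta)<2(1+\Gamma)(1+\beta)$, which implies item 3. ∎

**Lemma 11.** *Suppose that $\nu\le2$ and*

$$b<\frac\nu9\Big(\gamma+\min\{\nu,\tfrac12\}\Big).$$

*Then, on the fast instance, there is a $\Gamma$ with $|\Gamma|^2<\theta$ for which $P_\Gamma$ has a root of modulus greater than one.*

*Proof.* We have $P_\Gamma=z(A-\Gamma B)$, where

$$A(z)=(z-1)(z-\beta)+\nu\big((1+\beta)z-\beta\big),\qquad B(z)=\frac{(z-1)(z-\beta)}z+\nu\big((1+\beta)z-\beta\big).$$

It suffices to find a point of the unit circle at which $|A|^2<\theta|B|^2$. The inequality then holds at a nearby $z$ with $|z|>1$, and we take $\Gamma=A(z)/B(z)$.

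On the unit circle, $s=|z-1|^2$ takes every value in $[0,4]$, and direct expansion gives

$$\begin{aligned}
|A|^2&=\beta(1-\nu)s^2+\big[b^2+\nu(2b\beta-1-\beta)+\nu^2\beta(1+\beta)\big]s+\nu^2,\\
|B|^2-|A|^2&=2b\nu s+\beta(2+\beta)\nu s^2.
\end{aligned}\tag{14}$$

Put $a=b/\nu$ and $\vartheta=\theta/(1-\theta)=(1+\gamma)/3$. Choose $s=\nu/(1-\xi)$ with $\xi\in[0,\frac12]$, so that $s\le4$. By (14),

$$J:=\frac{|A|^2-\theta|B|^2}{(1-\theta)\nu s^2}=\frac{\xi(\xi-b)}\nu+(1-\xi)(a^2+2a\beta-2a\vartheta)+j(\beta),$$

where $j(\beta)=\beta^2-\xi\beta(1+\beta)-\vartheta\beta(2+\beta)$. We need $J<0$.

*Case $\gamma\ge1$.* Take $\xi=0$. Then

$$J=(a+\beta)^2-\vartheta(2a+2\beta+\beta^2)\le(a+\beta)(a+\beta-2\vartheta).$$

This is negative, because $0<a+\beta<1+(\gamma+\frac12)/9<2\vartheta$.

*Case $\gamma<1$.* Take $\xi=\min\{\nu,\frac12\}$. We have $j(1)=-2\xi-\gamma$. Since $\vartheta\le\frac23$ and $\nu\le2$,

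$$j(\beta)-j(1)=b\big[\xi(2+\beta)+\vartheta(3+\beta)-(1+\beta)\big]\le3b\le6a.$$

Also $\xi^2/\nu\le\xi$ and $a<(\gamma+\xi)/9<1$. Hence

$$J\le\xi+(a^2+2a)-2\xi-\gamma+6a\le9a-(\gamma+\xi)<0.\qquad∎$$

### B.2 Divergence and Slow Convergence

**Proof for Theorem 1(b).** By (3), $\gamma+\nu>0$. Apply Lemma 11 and then Lemma 9. ∎

**Proof for Theorem 2, lower bound.** Suppose that $\mathcal T=\mathcal T(\tau,\beta)$ is finite. The exact solver, $\Gamma=0$, has quality $\theta$. On the fast instance, Lemmas 9 and 10(3) give $\nu<2$. Lemma 11 then forces

$$\frac b\nu\ge\frac{\gamma+\min\{\nu,1/2\}}9\ge\frac{\gamma+\nu/4}9.$$

On the slow instance, Lemma 10(1) and (2) now give

$$\mathcal T\ge\sqrt{\chi/\nu},\qquad\mathcal T\ge\frac\chi{27}\Big(\gamma+\frac\nu4\Big).\tag{15}$$

If $\gamma<0$ and $\nu\le8|\gamma|$, the first bound gives $\mathcal T\ge\sqrt{\chi/(8|\gamma|)}$. In all other cases $\gamma+\nu/4\ge\nu/8$. Multiplying the square of the first bound by the second then gives $\mathcal T^3\ge\chi^2/216$, that is, $\mathcal T\ge\chi^{2/3}/6$. The second bound also gives $\mathcal T\ge\gamma\chi/27$.

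For $\gamma<0$ we have $T^\star=\min\{\sqrt{\chi/|\gamma|},\chi^{2/3}\}$, and for $\gamma\ge0$ we have $T^\star=\max\{\chi^{2/3},\gamma\chi\}$. Hence $\mathcal T\ge T^\star/27$.

If $\theta>0$, every solver used above has $|\Gamma|^2<\theta$. The second part of Lemma 9 then gives the statement for the average. ∎

## C Proofs for Local Gradient Steps

We use the following result of Taylor, Hendrickx and Glineur [17]. On an $L$-smooth, $\mu$-strongly convex function, a gradient step of size $\alpha\in[0,2/L]$ multiplies the suboptimality by at most $\max\{(1-\alpha\mu)^2,(1-\alpha L)^2\}$. For $\alpha\le2/(L+\mu)$, the maximum is $(1-\alpha\mu)^2$. The solver of Section 4.1 therefore has quality $q^2$.

**Proof for Theorem 3.** If $q<1/2$, then $\theta=q^2$ gives $\gamma<0$ and $|\gamma|\ge1-2q$. Part (a) follows from Theorem 2.

For (b), note that on the instances of Appendix B gradient descent is the solver with $\Gamma=\prod_k(1-\alpha_kh)$. On the fast instance, $\Gamma=q$. With $\tilde\nu=(1-q)\nu$, the elementary symmetric functions of the roots of $P_q$ are

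$$S_1=1+q+\beta-\tilde\nu(1+\beta),\qquad S_2=q+\beta+q\beta-\tilde\nu\beta,\qquad S_3=q\beta.$$

Consequently,

$$\prod_{i<j}(1-z_iz_j)=1-S_2+S_1S_3-S_3^2=(1-q)\Big[b(1-q\beta)-\nu\beta\big(q(1+\beta)-1\big)\Big].\tag{16}$$

For a real cubic with all roots in the closed unit disc, this product is nonnegative.

Suppose that $b<(2q-1)\min\{\nu,2\}/4$. Then $\beta>1/2$, and $q(1+\beta)-1=(2q-1)-qb>(2q-1)/2$. The bracket in (16) is less than $b-\nu(2q-1)/4<0$. So some root lies outside the closed disc, and the algorithm diverges by Lemma 9.

If $\mathcal T_{\rm GD}$ is finite, we therefore have $b\ge(2q-1)\min\{\nu,2\}/4$. Lemma 10(3) also gives $\nu<4/(1-q)$. Together these imply

$$\frac b\nu\ge\frac{(2q-1)(1-q)}8.$$

On the slow instance $|\Gamma|\le q<1$, and Lemma 10(1) gives $\mathcal T_{\rm GD}\ge\chi b/(3\nu)$. ∎

**Proof for Corollary 4.** The parameters (2) satisfy

$$\nu\le\tfrac12,\qquad\nu_0\ge\frac p{4\kappa},\qquad\frac1b=\frac12+\sqrt{\frac{2\kappa}p}\le2\sqrt{\frac\kappa p}.$$

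Hence $b^2/\nu_0\le2$, $bN\le24$ and $N\le48\sqrt{\kappa/p}$. Since $\frac{1-\nu}{4-\nu}\ge\frac17$, Theorem 1(a) shows that solvers of quality $(1/7,\eta)$ give

$$\frac L{2M}\mathbb E\|X^T-X^*\|^2=O\Big(\frac{\kappa\Delta}Me^{-T/(N+1)}+\frac{\kappa^{3/2}\eta}{M\sqrt p}\Big).\tag{17}$$

Taking $\lceil\kappa\rceil$ gradient steps of size $1/L$ gives $\eta=0$ and $\theta\le e^{-2}<1/7$.

An SGD step of size $\alpha\le1/L$ takes a suboptimality $\delta$ to at most $(1-\alpha\mu)\delta+L\alpha^2\sigma^2/2$ in expectation, by smoothness and strong convexity. With $K\ge2\kappa$ and $\alpha=2/(\mu K)$, the solvers therefore have quality $\big(e^{-2},\,M\kappa\sigma^2/(\mu K)\big)$. Substituting into (17) gives the stated $T$ and $K$. ∎

**Proof for Theorem 5.** The formula for $1/b$ above and $p\le1/(7\kappa)$ give $p\le4b\le1$. Let

$$W=W_p\otimes W_{4b},\qquad W_c=\begin{pmatrix}1-c/2&c/2\\c/2&1-c/2\end{pmatrix}.$$

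This matrix has spectral gap $p$, and $\ell=4b$ is an eigenvalue of $I-W$. Use the functions of Appendix B with this $\ell$ and with $h=\mu$, so that $\hat\nu=b$.

Choose $z$ on the unit circle with $|z-1|^2=b$. In round $t$, let client $m$ return its exact minimizer plus $e_m\sqrt{2\eta/\mu}\,z^t$. Then $\delta_t=\eta$, and the first equation of (13) becomes $x_t=y_t+\sqrt{2\eta/\mu}\,z^t$.

The characteristic polynomial of the resulting recursion is the polynomial $A$ of Lemma 11 with $\nu$ replaced by $b$, namely $z^2-\beta(1+\beta)z+\beta^2$. Its roots have modulus $\beta<1$. Hence, up to a term that tends to zero,

$$x_t=\sqrt{\frac{2\eta}\mu}\;\frac{(z-1)(z-\beta)}{A(z)}\,z^t.$$

We have $|z-\beta|^2=b^2+\beta b=b$. Formula (14), with $\nu$ and $s$ both replaced by $b$, gives $|A(z)|^2=b^3(1+\beta)^2$. Therefore

$$\lim_{t\to\infty}\|X^t-X^*\|^2=\frac{2\eta}{\mu b(1+\beta)^2}\ge\frac\eta{2\mu b}\ge\sqrt{\frac\kappa{2p}}\,\frac\eta\mu.\qquad∎$$
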